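\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vbar}{\overline V}
\newcommand{\Ubar}{\overline U}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TV}{TV}

\title{\textbf{Peak-Value Pricing of Information\\ Sold to a Close Competitor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm sells information to a rival with private beliefs and loses a fraction \(\tau\) of whatever the rival gains from it. With more than two states, this is a multidimensional screening problem. We solve it to leading order as \(\tau\) approaches one, for every nondegenerate decision problem with finitely many states and actions, every finite informative data source, and every continuous, strictly positive density of beliefs. The solution is to charge for each experiment the highest value that any belief assigns to it, divided by \(1+k(1-\tau)\), with ties resolved in the seller's favor if \(k=0\). The integer \(k\), and a finite set of experiments that suffices, do not depend on the distribution of beliefs. Optimal profit is asymptotic to an explicit multiple of \((1-\tau)^{k+1}\), and the seller's share of the gains from trade tends to \(1/(k+1)\). When the seller observes which of \(n\) states has occurred, every \(k\) from \(0\) to \(n-1\) arises on an open set of payoffs. An example shows that nondegeneracy cannot be dropped.
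\end{abstract}

\section{Introduction}
\label{sec:introduction}

The firms most willing to pay for a data set are often those that will use it against its owner. A bank's repayment records, for example, would help a rival lender decide which borrowers to pursue and on what terms. The rival has several possible strategies, the market can turn out in many ways, and the bank does not know what the rival already believes. We ask which information products the owner should offer in such a setting, and how it should price them, when nearly all of the buyer's gain comes at its expense.

Our starting point is \citet{falconer2025}, who add a competitive loss to the model of \citet{bergemann2018}. A seller posts a menu of statistical experiments, a buyer with a private belief selects one, and the seller loses \(\tau\) for each unit by which the buyer's decision improves. With two states and two actions, they characterize optimal menus and show that withholding is optimal once \(\tau\geq1\). For smooth positive densities, they also show that full information at a single price is optimal just below this threshold. Their analysis uses the ordering of beliefs on a line. They leave open the cases of more states, more actions, noisy seller data, an unknown belief distribution, and multiple purchases.

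The problem with more states is difficult even without competition. \citet{bergemann2022} show that, with three states and three actions, both the size of an optimal menu and its advantage over full information can grow polynomially in the number of types. \citet{cai2021} compute optimal menus for finitely many types. \citet{kuwahara2026} allow private beliefs and payoffs and give necessary and sufficient conditions for a posted price for full information to maximize revenue. \citet{wu2026} let the buyer combine purchases and establish hardness results and approximation algorithms. Models with externalities include \citet{bonatti2024}, where the buyers compete with each other, and \citet{castiglioni2023}, who give algorithms for an interested seller that can make action-contingent refunds. These papers do not provide an explicit pricing rule for general decision problems.

Our method comes from multidimensional screening, where explicit solutions are rare \citep{rochet1998}. \citet{armstrong1996} integrates the buyer's rent along rays from a single lowest type. This gives a virtual surplus in the sense of \citet{myerson1981}, whose pointwise maximizer can be implemented under joint restrictions on preferences and the type distribution. We borrow this step. In our problem the rays start from sets of types that are determined by the design of the products, and the required structure emerges in the limit \(\tau\uparrow1\). Other tractable limits have been found with many goods \citep{armstrong1999} and with a well-informed seller \citep{frick2026}. In those limits the seller extracts almost all of the surplus. In ours, cost rises with the buyer's value, as in \citet{akerlof1970}, and most types may be excluded.

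We consider \(n\) states, finitely many actions, and a seller whose data may be noisy. Payoffs satisfy a standard nondegeneracy condition, and beliefs have a continuous, strictly positive density on the simplex. The \emph{peak value} \(M(E)\) of an experiment \(E\) is the most that any type would pay for it. Let \(k\) be the smallest codimension, over informative experiments, of the set of types that would pay this much. Our main result is that the prices
\[
  t(E)=\frac{M(E)}{1+k(1-\tau)}
\]
earn a fraction of the optimal profit that tends to one as \(\tau\uparrow1\). If \(k=0\), indifferent buyers must choose in the seller's favor. The seller can offer every experiment or only a finite catalogue, and neither the catalogue nor the prices depend on the distribution of beliefs. Optimal profit is asymptotic to an explicit constant times \((1-\tau)^{k+1}\).

The same integer determines the division of surplus. Under any asymptotically optimal menus, the seller's share of the gains from trade tends to \(1/(k+1)\). The binary model has \(k=1\). For a seller that observes the state, every value from \(0\) to \(n-1\) occurs on an open set of payoffs. Such a seller also loses nothing to leading order if the buyer can purchase several conditionally independent experiments at once.

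With two actions and a seller that observes the state, the catalogue contains one informative product, which we give in closed form. Among the states favoring a given action, this product is least accurate where the stakes are highest. If there are at least three states and their payoff differences are distinct, full information at a single price earns a vanishing fraction of its profit.

The main obstacle in the proof is that the seller might offer very weak signals at a large discount from their peak value. These leave rent only in a thin region of beliefs, so their cost could be smaller than the profit they earn elsewhere. We rule this out with an inequality that bounds the value delivered to most types by the total rent. The obstacle is real: in a degenerate example with \(k=4\), weak signals earn at least a constant times \((1-\tau)^{10/3}\).

Section~\ref{sec:environment} describes the environment, and Section~\ref{sec:design} states the seller's problem and defines \(k\). Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:examples} examines the resulting products and exponents, and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendix.

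\section{Environment}
\label{sec:environment}

The state \(x\) lies in \(\X=\{1,\dots,n\}\), with \(n\geq2\). The buyer chooses an action \(a\) from a finite set \(\A\) and earns \(u_a(x)\). We treat \(u_a\) as a vector in \(\mathbb R^n\).

\paragraph{Information structure}
The firms have a common prior. The buyer's type \(\theta\) is its belief after a private signal, and \(\Theta\) is the simplex of beliefs over \(\X\). Types have a distribution \(F\) whose density \(f\) is continuous and strictly positive on all of \(\Theta\). Integrals over a polyhedron use Euclidean volume in its own dimension, with a single point having volume one.

The seller's data are a finite-valued signal \(Y\). They are informative, meaning that their distribution varies with the state, and they are independent of the buyer's signal given the state. We say that the seller \emph{observes the state} if \(Y=x\).

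\paragraph{Reduced-form competition}
When the buyer pays \(t\), its payoff is \(u_a(x)-t\) and the seller's is \(t-\tau u_a(x)\). We take \(0\leq\tau<1\) and write
\[
  \eps=1-\tau .
\]
Without further information, type \(\theta\) takes a default action \(a(\theta)\) and obtains \(\bar u(\theta)=\max_a u_a\cdot\theta\). The model of \citet{falconer2025} has \(n=2\), \(Y=x\), and \(u_a(x)=\ind\{a=x\}\).

\begin{assumption}[Nondegeneracy]
\label{ass:nd}
No action is optimal in every state. At every belief, the number of optimal actions is at most the number of states with positive probability.
\end{assumption}

The first part only excludes problems in which information is worthless. The second is the usual nondegeneracy condition for bimatrix games \citep{vonstengel2002}. If it fails at a belief with support \(S\), some square matrix with rows \((u_a|_S,1)\), for \(|S|+1\) distinct actions, is singular. It therefore holds on an open, dense, full-measure set of payoffs. It also holds for \(u_a(x)=\ind\{a=x\}\) with any number of states. We maintain Assumption~\ref{ass:nd} except in Proposition~\ref{prop:degenerate}.

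\paragraph{Timing}
The seller commits to a menu before any signals are realized. The buyer learns its type, buys at most one experiment, observes the resulting signal, and acts. Prices cannot depend on the state, the signal, or the action.

\section{Mechanism Design}
\label{sec:design}

\paragraph{Value of experiments}
Let \(\mathcal E\) be the set of garblings of \(Y\) that use finitely many signals from a fixed countable set. An experiment \(E\in\mathcal E\) with likelihoods \(\sigma(s\mid x)\) is worth
\[
  V(E,\theta)=\sum_s\max_{a}\sum_x\theta_x\,\sigma(s\mid x)\,u_a(x)-\bar u(\theta)
\]
to type \(\theta\). Full information is worth \(v(\theta)=\sum_x\theta_x\max_a u_a(x)-\bar u(\theta)\).

\paragraph{Direct menus}
A direct menu \(\mathcal M\) measurably assigns an experiment \(E_\theta\) and a price \(t(\theta)\geq0\) to each type. It leaves the rent \(U(\theta)=V(E_\theta,\theta)-t(\theta)\), and it is feasible if
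\[
  U(\theta)\geq\max\bigl\{0,\;V(E_{\theta'},\theta)-t(\theta')\bigr\}
  \qquad\text{for all }\theta,\theta'.
\]
Write \(\Vbar=\int V(E_\theta,\theta)\,dF\) and \(\Ubar=\int U\,dF\). Relative to withholding, the seller earns
\begin{equation}
  \Pi(\mathcal M;\tau)
  =\int\bigl[t(\theta)-\tau V(E_\theta,\theta)\bigr]dF(\theta)
  =\eps\Vbar-\Ubar .
  \label{eq:profit}
\end{equation}
The gains from trade are \(\eps\Vbar\). Let \(\Pi^\star(\tau)\) be the supremum of \eqref{eq:profit} over feasible menus. A family of feasible menus \(\mathcal M_\tau\) is \emph{asymptotically optimal} if \(\Pi(\mathcal M_\tau;\tau)/\Pi^\star(\tau)\to1\) as \(\tau\uparrow1\).

\paragraph{Responsive experiments}
Let \(\Sigma\) be the polytope of experiments in \(\mathcal E\) whose signals are recommended actions. A buyer that follows the recommendations of \(\sigma\in\Sigma\) gains
\[
  \Delta(\sigma,\theta)=q(\sigma)\cdot\theta-\bar u(\theta)\leq V(\sigma,\theta),
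  \qquad
  q_x(\sigma)=\sum_a\sigma(a\mid x)u_a(x).
\]
We call \(\sigma\) \emph{obedient} for \(\theta\) if equality holds. Pooling the signals of \(E\) according to the action that \(\theta\) takes gives an obedient \(\sigma\in\Sigma\) with the same value to \(\theta\) and weakly less value to every other type. Pooling thus preserves feasibility, rents, and profit. As in \citet{bergemann2018} and \citet{falconer2025}, it is enough to consider \emph{responsive} menus, which give each type an obedient \(\sigma_\theta\in\Sigma\).

\paragraph{Peak values}
Define the \emph{peak value} and the \emph{peak set} of an experiment by
\[
  M(E)=\max_{\theta\in\Theta}V(E,\theta),
  \qquad
  P(E)=\{\theta\in\Theta:V(E,\theta)=M(E)\}.
\]
The types in \(P(E)\) are those that can be sold \(E\) without giving rent to anyone. The \emph{index} of the problem is
\begin{equation}
  k=n-1-\max\{\dim P(E):E\in\mathcal E,\ M(E)>0\}.
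  \label{eq:index}
\end{equation}

To compute it, call each action and each state a \emph{label}, and give the labels the nonnegative \emph{slacks}
\[
  \rho_a(\theta)=\bar u(\theta)-u_a\cdot\theta,
  \qquad
  \rho_x(\theta)=\theta_x .
\]
A \emph{face} is a nonempty set \(G_J=\{\theta\in\Theta:\rho_j(\theta)=0\text{ for all }j\in J\}\), where the label set \(J\) contains an action. The faces \(C_a=G_{\{a\}}\) are \emph{cells}, and faces consisting of one belief are \emph{vertices}. For each face \(G\), let
\[
  K_G=\{\sigma\in\Sigma:\Delta(\sigma,\theta)=M(\sigma)\text{ for all }\theta\in G\}.
\]

\begin{lemma}[Peak sets]
\label{lem:peaks}
Every peak set is a union of faces, and every informative experiment has positive peak value. Each \(K_G\) is a nonempty polytope on which \(M\) is affine. The index \(k\) is the smallest codimension of a face \(G\) with \(\max_{K_G}M>0\).
\end{lemma}

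The index can therefore be found by solving one linear program for each face. Let \(\mathcal G\) be the set of faces of codimension \(k\). The \emph{catalogue} \(\mathcal C\) consists of the extreme points of the polytopes \(K_G\), \(G\in\mathcal G\). It is finite. Both \(k\) and \(\mathcal C\) depend only on the payoffs and the likelihoods of the seller's data.

\section{Many states and actions}
\label{sec:main}

By \eqref{eq:profit}, a unit of value contributes only \(\eps\) to profit, whereas a unit of rent costs one. Close to the threshold, the seller therefore serves types near the largest peak sets that it can create. We first describe these types and then state the solution.

\paragraph{Local rents}
Fix \(G=G_J\in\mathcal G\). The feasible directions normal to \(G\) form the \(k\)-dimensional cone
\[
  Z_G=\Bigl\{z\in\mathbb R^n:\ \textstyle\sum_x z_x=0,\ \ z\perp G-G,\ \ z_x\geq0\text{ for }x\in J\cap\X\Bigr\}.
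\]
For \(y\) in the relative interior of \(G\) and small \(z\in Z_G\),
\begin{equation}
  \Delta(\sigma,y+z)=\Delta(\sigma,y)-g_G(\sigma,z),
  \qquad
  g_G(\sigma,z)=\max_{a\in J\cap\A}u_a\cdot z-q(\sigma)\cdot z .
  \label{eq:local}
\end{equation}
Suppose each \(\sigma\in K_G\) is priced at \((1-\delta)M(\sigma)\), with \(\delta\) small. By choosing the best of these products and obeying it, type \(y+\delta z\) obtains \(\delta\varphi_G(z)\), where
\[
  \varphi_G(z)=\max_{\sigma\in K_G}\bigl[M(\sigma)-g_G(\sigma,z)\bigr].
\]
Define
\begin{equation}
  \Lambda=\sum_{G\in\mathcal G}\int_G f(y)\,dy\int_{Z_G}\varphi_G(z)\,dz .
  \label{eq:lambda}
\end{equation}
When \(k=0\), this is \(\sum_G F(G)\max_{K_G}M\), summed over cells. We use the convention \(0^0=1\).

\begin{theorem}[Peak-value pricing]
\label{thm:main}
Suppose Assumption~\ref{ass:nd} holds and \(f\) is continuous and strictly positive on \(\Theta\). Then \(0<\Lambda<\infty\), and as \(\tau\uparrow1\),
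\begin{equation}
  \Pi^\star(\tau)=\bigl(k^k\Lambda+o(1)\bigr)(1-\tau)^{k+1}.
  \label{eq:rate}
\end{equation}
It is asymptotically optimal to offer either the finite catalogue \(\mathcal C\) or all of \(\mathcal E\) at the prices
\begin{equation}
  t_\tau(E)=\frac{M(E)}{1+k(1-\tau)} .
  \label{eq:tariff}
\end{equation}
For \(k\geq1\), this holds under every measurable tie-breaking rule. For \(k=0\), it holds when ties are resolved in the seller's favor.
\end{theorem}

The benchmark \(\Pi^\star\) allows arbitrary menus tailored to \(F\). The distribution affects the constant \(\Lambda\), but knowing it has no leading-order value to the seller.

\paragraph{Virtual surplus}
The discount has a simple explanation when \(k\geq1\). Along a ray leaving \(G\), incentive compatibility makes the rent fall at the same rate as the value of the assigned product. Integrating over the \(k\)-dimensional cone shows that total rent is at least the integral of \(g_G/k\). To leading order, the virtual surplus from selling \(\sigma\in K_G\) to type \(y+z\) is thus
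\[
  \eps M(\sigma)-g_G(\sigma,z)/k .
\]
Under a uniform discount \(\delta\), that type maximizes \(\delta M(\sigma)-g_G(\sigma,z)\). The two objectives are proportional if \(\delta=k\eps\), which agrees with \eqref{eq:tariff} to first order. One discount therefore implements the seller's preferred assignment in every direction from every face in \(\mathcal G\).

It remains to show that types farther from these faces contribute nothing at order \(\eps^{k+1}\). Lemma~\ref{lem:tail} in the appendix does so by considering two cases. If such a type values its product at nearly the peak, a nearby type values it more and earns rent. Otherwise the product is sold well below its peak value, and obedience forces the region that earns rent from it to have substantial volume.

\paragraph{Division of surplus}
The theorem also restricts every other asymptotically optimal way of selling.

\begin{corollary}[Seller's share]
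\label{cor:share}
Under the assumptions of Theorem~\ref{thm:main}, every asymptotically optimal family of menus satisfies
\[
  \frac{\Vbar}{\eps^k}\to(k+1)k^k\Lambda,
  \qquad
  \frac{\Pi}{\eps\Vbar}\to\frac1{k+1},
  \qquad
  \frac{\Ubar}{\eps\Vbar}\to\frac k{k+1}.
\]
\end{corollary}

\begin{proof}
Fix \(s>0\). The menu \(\mathcal M_\tau\) remains feasible at exposure \(1-s\eps\), where it earns \(\Pi(\mathcal M_\tau;\tau)+(s-1)\eps\Vbar\). By \eqref{eq:rate},
\[
  (s-1)\Vbar/\eps^k\leq k^k\Lambda\,(s^{k+1}-1)+o(1).
\]
Let \(\eps\to0\), and then let \(s\) approach one from each side. This gives the first limit. The others follow from \eqref{eq:profit} and \eqref{eq:rate}.
\end{proof}

\paragraph{Multiple purchases}
Suppose, as in \citet{wu2026}, that the buyer can order any finite bundle of items, including repeated copies, before seeing any signal. The signals are independent given the state.

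\begin{corollary}[Bundles]
\label{cor:bundles}
Suppose the assumptions of Theorem~\ref{thm:main} hold and the seller observes the state. If all of \(\mathcal E\) is offered at the prices \eqref{eq:tariff}, no type gains by buying a bundle. With the tie-breaking in Theorem~\ref{thm:main}, this menu remains asymptotically optimal when bundles are allowed, and \eqref{eq:rate} is unchanged.
\end{corollary}

\begin{proof}
Let \(\theta^s\) be the belief of type \(\theta\) after signal \(s\) from \(E\). Conditional independence gives the standard chain rule
\[
  V(E\otimes E',\theta)=V(E,\theta)+\E\bigl[V(E',\theta^s)\bigr]\leq M(E)+M(E').
\]
Hence \(t_\tau\) is subadditive, and the information in any bundle is available as one item at no greater price. Conversely, the bundles chosen from an arbitrary menu, with their total prices, form a feasible direct menu. They earn at most \(\Pi^\star(\tau)\).
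\end{proof}

\section{Products and exponents}
\label{sec:examples}

\paragraph{Two actions}
Let \(\A=\{0,1\}\) and \(d=u_1-u_0\). Assumption~\ref{ass:nd} says that the entries of \(d\) are nonzero and take both signs. Let \(d_+\) be the smallest positive entry and \(d_-\) the smallest absolute value of a negative entry. Let \(\psi\) be the density of \(d\cdot\theta\).

\begin{proposition}[One product for two actions]
\label{prop:two}
Suppose the assumptions of Theorem~\ref{thm:main} hold, there are two actions, and the seller observes the state. Then \(k=1\) and
\[
  \Pi^\star(\tau)=\bigl(\tfrac12 d_+d_-\psi(0)+o(1)\bigr)(1-\tau)^2 .
\]
It is asymptotically optimal to offer the single experiment and price
\[
  \sigma(1\mid x)=\frac{d_+}{d_++d_-}\Bigl(1+\frac{d_-}{d_x}\Bigr),
  \qquad
  t=\frac{d_+d_-}{(d_++d_-)(2-\tau)} .
\]
\end{proposition}

For \(d=(-1,1)\), this is full information at the price \(1/[2(2-\tau)]\), which \citet{falconer2025} show to be exactly optimal for uniform beliefs. For an investment with returns \((-3,-1,1,3)\), the product recommends investing with probabilities \((1/3,0,1,2/3)\). It makes no errors in the two marginal states and errs a third of the time in the two important ones. These errors equalize its value across all buyers that are undecided about investing, whatever they believe about the stakes.

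\begin{corollary}[Full information]
\label{cor:full}
Suppose the assumptions of Theorem~\ref{thm:main} hold, the seller observes the state, and \(v\) has a unique maximizer. Then full information at the best single price earns a fraction \(O(\eps^{\,n-1-k})\) of \(\Pi^\star(\tau)\).
\end{corollary}

\begin{proof}
Since \(v\) is concave and piecewise affine, \(\max v-v(\theta)\) lies between two positive multiples of the distance from \(\theta\) to the maximizer. At the price \(\max v-s\), with \(0\leq s\leq\max v\), we therefore have \(\Vbar\leq Cs^{n-1}\) and \(\Ubar\geq cs^n\) for constants \(c,C>0\). Profit is at most \(C\eps s^{n-1}-cs^n\), whose maximum is \(O(\eps^n)\).
\end{proof}

With two actions, \(v\) has a unique maximizer whenever the entries of \(d\) are distinct, namely the undecided belief supported on the two extreme states. In that case, the share earned by full information vanishes for every \(n\geq3\).

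\paragraph{More actions}
With more actions, the market can close more slowly or more quickly than in the binary model.

\begin{proposition}[Every index occurs]
\label{prop:all}
Suppose the seller observes the state. For every \(n\geq2\) and every \(k\in\{0,\dots,n-1\}\), there are an action set and a nonempty open set of payoffs satisfying Assumption~\ref{ass:nd} on which the index is \(k\).
\end{proposition}

In the example for \(k=0\), the buyer has a safe action, and one product is equally valuable to all types that would take it. In the example for \(k\geq1\), the buyer has \(k+1\) projects, exactly one of which will fail. Every informative product is then most valuable to buyers that are undecided among all the projects.

\paragraph{Beyond nondegeneracy}
Definition~\eqref{eq:index} does not need Assumption~\ref{ass:nd}, but Theorem~\ref{thm:main} does.

\begin{proposition}[A degenerate problem]
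\label{prop:degenerate}
Let the state be \((x_0,x_1,x_2,x_3)\in\{-1,1\}^4\), let \(Y=x_0\), and let the buyer have nine actions with payoffs
\[
  \pm6x_0,\qquad \pm4x_0+x_1,\qquad -x_1,\qquad \pm x_2,\qquad \pm x_3 .
\]
Then \(k=4\). For every continuous, strictly positive density, any menu priced by \eqref{eq:tariff} earns at most \(O(\eps^5)\), whereas \(\Pi^\star(\tau)\geq c\,\eps^{10/3}\) for some \(c>0\) and all small \(\eps\).
\end{proposition}

\section{Conclusions}
\label{sec:conclusion}

For nondegenerate finite decision problems and continuous, strictly positive belief densities, intense competition reduces the sale of information to a common discount from peak values. The size of the largest set of types that can share the highest valuation of a product determines the discount, the rate at which profit vanishes, and the division of surplus. A single price for full information is the form this rule takes with two states and two actions, when the seller observes the state.

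The result is asymptotic. It does not identify an exactly optimal menu at a fixed \(\tau\), and we do not claim that convergence is uniform over payoffs or densities. It also relies on a loss proportional to the buyer's gain and on payment before disclosure. Corollary~\ref{cor:bundles}, in particular, does not cover a buyer that observes one signal before ordering another. Proposition~\ref{prop:degenerate} leaves open which rates can occur in degenerate problems.

\appendix
\section{Proofs}
\label{app:proofs}

The letters \(c\) and \(C\) denote positive constants that may change between lines. Unless stated otherwise, they depend only on the payoffs, the seller's data, and \(f\). Through the proof of Theorem~\ref{thm:main}, we shift and scale payoffs to lie in \([0,1]\). This multiplies values, prices, profits, and \(\Lambda\) by a common factor. All values and slacks then lie in \([0,1]\).

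\paragraph{\emph{Geometry of faces}}
The polyhedron \(\{(\theta,p):\theta\in\Theta,\ p\geq u_a\cdot\theta\text{ for all }a\}\) has dimension \(n\) and one inequality for each label. By Assumption~\ref{ass:nd}, at most \(n\) inequalities bind at any point. Exactly \(n\) therefore bind at each extreme point, and they are linearly independent. Our faces are the projections of its bounded faces. This gives the first two facts below.

\begin{enumerate}
\item[(G1)] A face \(G_J\) is a polytope of codimension \(|J|-1\). Its extreme points are vertices, and its relative interior consists of the beliefs at which exactly the slacks in \(J\) vanish.
\item[(G2)] On \(C_a\), the slacks equal the affine functions \(\rho^a_b(\theta)=(u_a-u_b)\cdot\theta\) and \(\rho^a_x(\theta)=\theta_x\). The cell is the part of the hyperplane \(\sum_x\theta_x=1\) where all these functions are nonnegative. If a vertex \(w\) has label set \(I\ni a\), then \((\rho^a_j)_{j\in I\setminus\{a\}}\) are coordinates on that hyperplane with origin \(w\). All sufficiently small nonnegative coordinate vectors lie in \(C_a\).
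\item[(G3)] There is \(r_0>0\) such that, at every belief, the labels with slack below \(r_0\) all belong to the label set of one vertex.
\end{enumerate}
For (G3), note that if \(J\) contains an action and defines no face, then \(\max_{j\in J}\rho_j\) has a positive minimum on \(\Theta\).

By (G3), each \(\theta\) lies in one of the finitely many sets \(\{\theta'\in C_a:\rho_j(\theta')\geq r_0\text{ for }j\notin I\}\), with \(a=a(\theta)\) and \(I\) the label set of a vertex. Let \(\rho_{(i)}(\theta)\) be the \(i\)th smallest slack. Integrating over each of these sets in the coordinates of (G2) gives
\begin{align}
  \vol\{\rho_{(k+1)}<r,\ \rho_{(k+2)}<\eta\}&\leq Cr^k\eta
  &&(0<r\leq\eta\leq r_0),
  \label{eq:volume}\\
  \int_\Theta\prod_{b\in\A\setminus\{a(\theta)\}}\frac{1}{\max\{s,\rho_b(\theta)\}}\,d\theta
  &\leq C\Bigl(1+\log\frac1s\Bigr)^{n-1}
  &&(0<s\leq1).
  \label{eq:log}
\end{align}

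\paragraph{\emph{Strength of an experiment}}
Split the likelihoods of \(E\) into a state-independent part and a remainder:
\begin{equation}
  \lambda_s=\min_x\sigma(s\mid x),
  \qquad
  e_s(x)=\sigma(s\mid x)-\lambda_s,
  \qquad
  D(E)=1-\sum_s\lambda_s .
  \label{eq:split}
\end{equation}
Thus \(\sum_s e_s(x)=D(E)\) in every state. Write \(\TV(x,x')=\sum_s[\sigma(s\mid x)-\sigma(s\mid x')]^+\) for the total variation distance, and note that \(D(E)=\sum_s e_s(1)\leq\sum_x\TV(1,x)\). If \(a\) and \(b\) are both optimal at \(\theta\), using only these two actions gives
\begin{equation}
  V(E,\theta)\geq\sum_s\Bigl[\sum_x\theta_x\bigl(u_a(x)-u_b(x)\bigr)\sigma(s\mid x)\Bigr]^+ .
  \label{eq:pair}
\end{equation}

\begin{lemma}
\label{lem:strength}
For any payoffs, \(V(E,\theta)\leq D(E)v(\theta)\). Under Assumption~\ref{ass:nd}, \(D(E)\leq CM(E)\).
\end{lemma}

\begin{proof}
Signal \(s\) contributes at most \(\lambda_s\bar u(\theta)+\sum_x\theta_xe_s(x)\max_a u_a(x)\) to the buyer's payoff. Summing over \(s\) proves the first claim.

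For the second, each state has a unique optimal action. If those of \(x\) and \(x'\) differ, then \(\bar u\) has a kink at some belief supported on \(\{x,x'\}\). At that belief, \eqref{eq:pair} gives \(M(E)\geq c\TV(x,x')\). If they coincide, some third state has a different optimal action, and the triangle inequality gives the same bound with a smaller constant.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:peaks}}]
The function \(V(E,\cdot)\) is convex on each face, since \(\bar u\) is affine there. A maximizer lies in the relative interior of some face, and convexity makes \(V(E,\cdot)\) constant on that face. Hence \(P(E)\) is a union of faces and contains a vertex. Informative experiments have \(M(E)>0\) by Lemma~\ref{lem:strength}.

On \(\Sigma\), the function \(M\) is therefore a maximum of finitely many affine functions, indexed by a vertex and a response rule. The set \(K_G\) is defined by \(M(\sigma)\leq\Delta(\sigma,w)\) for the vertices \(w\) of \(G\). It is thus a polytope on which \(M=\Delta(\cdot,w)\). It contains the constant recommendation of any action that is optimal throughout \(G\).

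If \(\sigma\in K_G\), then \(G\subseteq P(\sigma)\). Conversely, suppose \(G\subseteq P(E)\), and pool \(E\) for a type \(y\) in the relative interior of \(G\). The result satisfies \(\Delta(\sigma,y)=M(E)\geq M(\sigma)\geq\Delta(\sigma,\cdot)\). Since \(\Delta(\sigma,\cdot)\) is affine on \(G\), it is constant there. Hence \(\sigma\in K_G\) and \(M(\sigma)=M(E)\). This proves the description of \(k\).
\end{proof}

The next two lemmas concern types away from the faces in \(\mathcal G\).

\begin{lemma}[A nearby type with higher value]
\label{lem:tilt}
Let \(k\geq1\), and let \(\mathcal H\) be the finite set of differences of vertices. There are \(\gamma\in(0,1/3)\) and \(r_1\in(0,r_0]\) with the following property. If \(0<r\leq r_1\), \(\rho_{(k+1)}(\theta)\geq r\), \(\sigma\in\Sigma\), and \(\Delta(\sigma,\theta)\geq(1-\gamma)M(\sigma)\), then some \(h\in\mathcal H\) satisfies \(\theta+rh\in\Theta\) and
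\[
  \Delta(\sigma,\theta+rh)\geq\Delta(\sigma,\theta)+\gamma rM(\sigma).
\]
\end{lemma}

\begin{proof}
Let \(G\) have codimension less than \(k\). Divide \(\Sigma\) into finitely many polytopes on which both \(M\) and \(\sigma\mapsto\min_G\Delta(\sigma,\cdot)\) are affine. At each of their extreme points, either \(M=0\) and the minimum is nonpositive, or the minimum is strictly below \(M\), by the definition of \(k\). There are finitely many such points and faces. Hence some \(\gamma\in(0,1/3)\) satisfies
\begin{equation}
  \min_{w\in G}\Delta(\sigma,w)\leq(1-3\gamma)M(\sigma)
  \label{eq:gap}
\end{equation}
for all \(\sigma\in\Sigma\) and all faces of codimension less than \(k\).

Now take \(\theta\) and \(\sigma\) as in the statement. Let \(a=a(\theta)\), \(M=M(\sigma)\), and \(J=\{j:\rho_j(\theta)<r\}\). Then \(a\in J\) and \(|J|\leq k\). By (G1) and (G3), \(G=G_J\) is a face of codimension less than \(k\) contained in \(C_a\).

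Write \(\theta\) as a convex combination of the vertices of \(C_a\). The function \(\sum_{j\in J}\rho_j\) is affine on \(C_a\), is at most \(nr\) at \(\theta\), and is at least some \(c>0\) at each vertex outside \(G\). For small \(r_1\), the vertices of \(G\) therefore carry weight at least \(1/2\). The function \(M-\Delta(\sigma,\cdot)\) is affine and nonnegative on \(C_a\) and is at most \(\gamma M\) at \(\theta\). Some vertex \(w'\) of \(G\) thus has \(\Delta(\sigma,w')\geq(1-2\gamma)M\).

Let \(w\) be a vertex attaining the minimum in \eqref{eq:gap}, and set \(h=w'-w\). Moving from \(\theta\) to \(\theta+rh\) leaves \(\rho^a_j\) unchanged for \(j\in J\) and lowers every other \(\rho^a_j\) by at most \(r\). So \(\theta+rh\in C_a\), and the move raises \(\Delta(\sigma,\cdot)\) by \(r[\Delta(\sigma,w')-\Delta(\sigma,w)]\geq\gamma rM\).
\end{proof}

\begin{lemma}[Value is bounded by rent]
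\label{lem:tail}
Let \(k\geq1\) and \(0<r\leq r_1\). Every feasible responsive menu with \(L:=\int_\Theta U\,d\theta\leq1\) satisfies
\[
  \int_{\{\rho_{(k+1)}\geq r\}}V(\sigma_\theta,\theta)\,d\theta
  \leq\frac{CL}{r}+CL\Bigl(1+\log\frac1L\Bigr)^{n-1},
\]
where the right side is zero if \(L=0\).
\end{lemma}

\begin{proof}
Fix \(\theta\) with \(\rho_{(k+1)}(\theta)\geq r\). Write \(\sigma=\sigma_\theta\), \(M=M(\sigma)\), \(D=D(\sigma)\), \(V=V(\sigma,\theta)\), and \(a=a(\theta)\).

\emph{Case 1: \(V\geq(1-\gamma)M\).} The type \(\theta+rh\) from Lemma~\ref{lem:tilt} can buy \(\sigma\) at the price \(t(\theta)\leq V\), so its rent is at least \(\gamma rM\geq\gamma rV\). Extending \(U\) by zero outside \(\Theta\), we obtain
\[
  V\leq\frac1{\gamma r}\sum_{h\in\mathcal H}U(\theta+rh).
\]
These types contribute at most \(|\mathcal H|L/(\gamma r)\) to the integral.

\emph{Case 2: \(V<(1-\gamma)M\).} Then \(M>0\) and \(t(\theta)<(1-\gamma)M\). For each action \(b\), let \(\ell_b=\max\{M,\rho_b(\theta)\}\leq1\). We claim that
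\begin{equation}
  L\geq cM\prod_{b\neq a}\ell_b .
  \label{eq:spike}
\end{equation}

Use the decomposition \eqref{eq:split}, and recall that \(D\leq CM\). After recommendation \(b\), type \(\theta\) weakly prefers \(b\) to \(a\). Hence
\[
  \lambda_b\rho_b(\theta)\leq\sum_x\theta_xe_b(x)\bigl(u_b(x)-u_a(x)\bigr)\leq D,
\]
and so \(\lambda_b\ell_b\leq CM\). Let \(w\in P(\sigma)\) be a vertex with label set \(I\), and let \(b^*\) be its best response to recommendation \(b\). The same argument at \(w\) gives \(\lambda_b\rho_{b^*}(w)\leq D\). There are finitely many vertices, so \(\lambda_b\leq CM\) whenever \(b^*\notin I\).

A type \(\theta'\) that uses the response rule \(b\mapsto b^*\) gains
\[
  -\sum_b\lambda_b\rho_{b^*}(\theta')
  +\Bigl[\sum_{b,x}\theta'_xe_b(x)u_{b^*}(x)-D\bar u(\theta')\Bigr].
\]
This equals \(M\) at \(w\). The bracket and the terms with \(b^*\notin I\) are Lipschitz in \(\theta'\) with constant \(CM\). The other terms vanish at \(w\). Therefore
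\begin{equation}
  V(\sigma,\theta')\geq M-CM|\theta'-w|-\sum_{b:\,b^*\in I}\lambda_b\rho_{b^*}(\theta').
  \label{eq:near-peak}
\end{equation}

Let \(a'=a^*\) if \(a^*\in I\), and otherwise let \(a'\) be any action in \(I\). For \(j\in I\setminus\{a'\}\), set \(\mu_j=\min(\{1\}\cup\{\ell_b:b^*=j\})\). In the coordinates of (G2), consider the box
\[
  0\leq\rho^{a'}_j\leq c_0\mu_j\qquad(j\in I\setminus\{a'\}).
\]
For a small constant \(c_0\), the box lies in \(C_{a'}\), where \(\rho_{a'}=0\). On it, the two losses in \eqref{eq:near-peak} total at most \(Cc_0M\), because \(\lambda_b\ell_b\leq CM\). Choose \(c_0\) so that this is at most \(\gamma M/2\). Every type in the box can then earn at least \(\gamma M/2\) by buying \(\sigma\).

The box has volume at least \(c\prod_j\mu_j\). Each factor \(\mu_j<1\) equals \(\ell_b\) for some \(b\) with \(b^*=j\). These actions \(b\) are distinct, and none equals \(a\), by the choice of \(a'\). Thus \(\prod_j\mu_j\geq\prod_{b\neq a}\ell_b\), which proves \eqref{eq:spike}.

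In particular, \(L>0\). Moreover,
\[
  V\leq M\leq CL\prod_{b\neq a}\frac1{\max\{L,\rho_b(\theta)\}} .
\]
This follows from \eqref{eq:spike} if \(M\geq L\). It is immediate if \(M<L\), since every factor in the product is at least one. Integrating and using \eqref{eq:log} completes the proof.
\end{proof}

We now turn to types near the faces in \(\mathcal G\). For \(G=G_J\in\mathcal G\) and \(\eta>0\), let
\[
  G^\eta=\{y\in G:\rho_j(y)\geq\eta\text{ for all }j\notin J\}.
\]
These compact sets increase to the relative interior of \(G\) as \(\eta\downarrow0\). For fixed \(\eta\), identity \eqref{eq:local} holds for all \(y\in G^\eta\) once \(|z|\) is small enough.

\begin{lemma}[Neighborhoods of faces]
\label{lem:tubes}
Let \(G\in\mathcal G\) and \(0<\eta\leq r_0/2\).
\begin{enumerate}
\item[(i)] On \(Z_G\), the function \(\varphi_G\) is continuous and nonnegative and has bounded support. Its defining maximum is attained in \(\mathcal C\). Also, \(0<\Lambda<\infty\).
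\item[(ii)] For all \(B,\xi>0\), there is \(s>0\) such that, if \(y\in G^\eta\), \(\sigma\in\Sigma\), and \(M(\sigma)-\Delta(\sigma,y)\leq s\), then
\[
  M(\sigma)-g_G(\sigma,z)\leq\varphi_G(z)+\xi
  \qquad\text{for all }z\in Z_G\text{ with }|z|\leq B .
\]
\item[(iii)] Let \(k\geq1\). There is \(C_1\), independent of \(\eta\), such that for all sufficiently small \(r\) the tubes
\[
  T_G(r)=\{y+z:y\in G^\eta,\ z\in Z_G,\ |z|\leq C_1r\},\qquad G\in\mathcal G,
\]
are disjoint subsets of \(\Theta\) and cover \(\{\rho_{(k+1)}<r\}\) up to a set of volume at most \(Cr^k\eta\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The maximand is affine on \(K_G\), so only its finitely many extreme points matter. This gives continuity. Constant recommendations of the actions in \(J\) show that \(\varphi_G\geq0\). For \(\sigma\in K_G\), identity \eqref{eq:local} and \(\Delta\leq M\) give \(g_G(\sigma,\cdot)\geq0\) on \(Z_G\). Extreme points with \(M(\sigma)=0\) therefore never give a positive value.

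Suppose \(M(\sigma)>0\) and \(g_G(\sigma,z)=0\) for some nonzero \(z\in Z_G\). Then \(P(\sigma)\) contains a relatively open part of \(G\) together with its small translates in direction \(z\). This set has codimension \(k-1\), a contradiction. By homogeneity, each extreme point with \(M(\sigma)>0\) thus has \(g_G(\sigma,z)\geq c|z|\), and \(\varphi_G\) has bounded support. Finally, \(\varphi_G(0)>0\) for some \(G\) by Lemma~\ref{lem:peaks}, so \(\Lambda>0\).

(ii) If the claim fails, compactness gives \(y\in G^\eta\), \(\sigma\), and \(z\) with \(\Delta(\sigma,y)=M(\sigma)\) and \(M(\sigma)-g_G(\sigma,z)\geq\varphi_G(z)+\xi\). The affine function \(\Delta(\sigma,\cdot)\) on \(G\) then attains its maximum at a relative interior point. So \(\sigma\in K_G\), contradicting the definition of \(\varphi_G\).

(iii) The sets \(G^\eta\) are disjoint and compact, so thin tubes around them are disjoint. They lie in \(\Theta\) by the definition of \(Z_G\). By \eqref{eq:volume}, it suffices to cover the beliefs with \(\rho_{(k+1)}(\theta)<r\) and \(\rho_{(k+2)}(\theta)\geq2\eta\).

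The \(k+1\) smallest slacks of such a belief define a face \(G_J\in\mathcal G\) with \(a=a(\theta)\in J\). The \(k\) independent functions \(\rho^a_j\), \(j\in J\setminus\{a\}\), vanish exactly on its affine hull. The orthogonal projection \(y\) of \(\theta\) onto this hull therefore satisfies \(|\theta-y|\leq C_1r\). For \(j\notin J\) and small \(r\), we have \(\rho^a_j(y)\geq2\eta-Cr\geq\eta\). Hence \(y\in G_J^\eta\) and \(\theta-y\in Z_{G_J}\).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For the upper bound, consider any feasible responsive menus, indexed by \(\eps\), with nonnegative profit. Write \(V(\theta)=V(\sigma_\theta,\theta)\). By \eqref{eq:profit}, \(\Ubar\leq\eps\), so \(L=\int U\,d\theta=O(\eps)\). The rent \(U\) is a maximum of the functions \(V(\sigma_{\theta'},\cdot)-t(\theta')\), which have a Lipschitz constant independent of the menu. Hence \(\max U\to0\). Since a type in \(P(\sigma_\theta)\) can buy \(\sigma_\theta\),
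\begin{equation}
  0\leq M(\sigma_\theta)-V(\theta)\leq M(\sigma_\theta)-t(\theta)\leq\max U\to0 .
  \label{eq:almost-peak}
\end{equation}

\emph{Step 1: the case \(k=0\).} By \eqref{eq:almost-peak} and Lemma~\ref{lem:tubes}(ii), \(V(\theta)\leq\varphi_G(0)+o(1)\) uniformly on each \(G^\eta\). Letting \(\eta\downarrow0\) gives \(\limsup\Vbar\leq\Lambda\), so \(\Pi\leq(\Lambda+o(1))\eps\).

Under \eqref{eq:tariff}, every price equals the peak value and all rents are zero. Each type in a cell \(G\) is willing to buy the extreme point of \(K_G\) with the highest peak value, which is \(\varphi_G(0)\). This assignment earns \(\Lambda\eps\). From now on, let \(k\geq1\).

\emph{Step 2: restriction to tubes.} Fix \(\beta\in(0,1)\), a number \(R\), and \(\eta\in(0,r_0/2]\). Put \(T_G=T_G(R\eps)\). By Lemma~\ref{lem:tubes}(iii), for small \(\eps\),
\begin{equation}
\begin{split}
  \Pi\leq{}&\sum_{G\in\mathcal G}\int_{T_G}(\eps V-\beta U)\,dF+CR^k\eta\,\eps^{k+1}\\
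  &+\Bigl[\eps\int_{\{\rho_{(k+1)}\geq R\eps\}}V\,dF-(1-\beta)\Ubar\Bigr].
\end{split}
\label{eq:decomposition}
\end{equation}
By Lemma~\ref{lem:tail}, the bracket is at most
\[
  L\Bigl[\frac CR+C\eps\Bigl(1+\log\frac1L\Bigr)^{n-1}-(1-\beta)\min f\Bigr].
\]
Choose \(R\), depending on \(\beta\) but not on \(\eta\), so that \(C/R\leq\frac12(1-\beta)\min f\). The last display can then be positive only if \((1+\log(1/L))^{n-1}\geq c(1-\beta)/\eps\). In that case, \(L\) is smaller than every power of \(\eps\). The bracket in \eqref{eq:decomposition} is therefore at most \(o(\eps^{k+1})\).

\emph{Step 3: integration along rays.} Fix \(G\in\mathcal G\), \(y\in G^\eta\), and a unit vector \(\nu\in Z_G\). Let \(\bar s=C_1R\eps\). For \(s,s'\in[0,\bar s]\), incentive compatibility and \eqref{eq:local} give
\[
  U(y+s'\nu)\geq U(y+s\nu)-(s'-s)\,g_G(\sigma_{y+s\nu},\nu).
\]
The Lipschitz function \(s\mapsto U(y+s\nu)\) thus has derivative \(-g_G(\sigma_{y+s\nu},\nu)\) almost everywhere. Integrating by parts and dropping the nonnegative term \(\bar s^kU(y+\bar s\nu)\),
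\[
  k\int_0^{\bar s}U(y+s\nu)\,s^{k-1}ds
  \geq\int_0^{\bar s}g_G(\sigma_{y+s\nu},s\nu)\,s^{k-1}ds .
\]
Let \(Z=\{z\in Z_G:|z|\leq\bar s\}\) and \(\delta=k\eps/\beta^3\). Integrate over \(\nu\), use \(V\leq M\), and substitute \(z=\delta\zeta\). This gives
\begin{align*}
  \int_Z\bigl[\delta V(y+z)-kU(y+z)\bigr]dz
  &\leq\delta^{k+1}\int_{Z/\delta}\bigl[M(\sigma_{y+\delta\zeta})-g_G(\sigma_{y+\delta\zeta},\zeta)\bigr]d\zeta\\
  &\leq\delta^{k+1}\Bigl(\int_{Z_G}\varphi_G(\zeta)\,d\zeta+o(1)\Bigr),
\end{align*}
uniformly in \(y\in G^\eta\). The second line uses \(\varphi_G\geq0\) and Lemma~\ref{lem:tubes}(ii). That lemma applies because \(Z/\delta\) is a fixed bounded set and, by \eqref{eq:local} and \eqref{eq:almost-peak}, \(M(\sigma_{y+z})-\Delta(\sigma_{y+z},y)\to0\) uniformly.

For small \(\eps\), we have \(\beta f(y)\leq f(y+z)\leq f(y)/\beta\) on the tubes. Hence
\[
  (\eps V-\beta U)f(y+z)\leq\frac{\beta^2}{k}\,f(y)\,(\delta V-kU).
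\]
The map \((y,z)\mapsto y+z\) preserves volume. Integrating over \(y\) and substituting into \eqref{eq:decomposition},
\[
  \limsup_{\eps\to0}\frac{\Pi}{\eps^{k+1}}
  \leq\frac{\beta^2}{k}\Bigl(\frac k{\beta^3}\Bigr)^{k+1}\Lambda+CR^k\eta .
\]
Let \(\eta\downarrow0\) and then \(\beta\uparrow1\). This proves that \(\Pi^\star(\tau)\leq(k^k\Lambda+o(1))\eps^{k+1}\).

\emph{Step 4: rents under a uniform discount.} Now let \(\delta>0\) be any small number. Offer \(\mathcal C\) or \(\mathcal E\) at the prices \((1-\delta)M(E)\). Both sets contain a free uninformative experiment. Optimal choices exist and can be selected measurably. For \(\mathcal E\), this is because pooling weakly lowers \(M\), so the buyer can restrict itself to the compact set \(\Sigma\).

Take any measurable selection \(E_\theta\). Let \(U_\delta\) be the resulting rent, and let \(\sigma\) be the pooled version of \(E_\theta\). Then
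\begin{equation}
  0\leq U_\delta(\theta)\leq\Delta(\sigma,\theta)-(1-\delta)M(\sigma)\leq\delta M(\sigma)\leq\delta .
  \label{eq:discount}
\end{equation}
If \(U_\delta(\theta)>0\) and \(\rho_{(k+1)}(\theta)\geq\delta/\gamma\), then Lemma~\ref{lem:tilt} with \(r=\delta/\gamma\) gives a type that values \(\sigma\) above \(M(\sigma)\). This is impossible, so \(U_\delta\) vanishes outside \(\{\rho_{(k+1)}<\delta/\gamma\}\).

Choose \(R\geq1/\gamma\) so that every \(\varphi_G\) is supported in the ball of radius \(C_1R\). By Lemma~\ref{lem:tubes}(iii), the expected rent outside the tubes \(T_G(R\delta)\) is at most \(CR^k\eta\,\delta^{k+1}\). For \(\theta=y+\delta\zeta\) in one of these tubes,
\[
  \delta\varphi_G(\zeta)\leq U_\delta(\theta)
  \leq\delta\bigl[M(\sigma)-g_G(\sigma,\zeta)\bigr]
  \leq\delta\bigl[\varphi_G(\zeta)+o(1)\bigr]
\]
uniformly. The first inequality holds because \(\mathcal C\) is on offer. The second follows from \eqref{eq:local} and \eqref{eq:discount}. The same two displays give \(M(\sigma)-\Delta(\sigma,y)=O(\delta)\), so the third follows from Lemma~\ref{lem:tubes}(ii). Integrate, let \(\delta\to0\), and then let \(\eta\downarrow0\). We obtain
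\begin{equation}
  \Ubar(\delta):=\int U_\delta\,dF=(\Lambda+o(1))\,\delta^{k+1}.
  \label{eq:rent-rate}
\end{equation}

\emph{Step 5: profit under a uniform discount.} Let \(\overline M(\delta)=\int M(E_\theta)\,dF\). Each type can keep its choice when the discount changes, so
\[
  \Ubar(s\delta)\geq\Ubar(\delta)+(s-1)\,\delta\,\overline M(\delta)
\]
for fixed \(s>0\) and small \(\delta\). Use \eqref{eq:rent-rate}, and let \(s\) approach one from each side. This gives \(\overline M(\delta)/\delta^k\to(k+1)\Lambda\). Since \((1-\delta)\overline M(\delta)\leq\Vbar\leq\overline M(\delta)\), the same limit holds for \(\Vbar/\delta^k\).

The prices \eqref{eq:tariff} correspond to \(\delta=k\eps/(1+k\eps)\). They therefore earn
\[
  \eps\Vbar-\Ubar
  =\bigl[(k+1)k^k-k^{k+1}+o(1)\bigr]\Lambda\,\eps^{k+1}
  =\bigl(k^k\Lambda+o(1)\bigr)\eps^{k+1},
\]
which matches the upper bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:two}}]
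Subtracting \(u_0\) from both payoff vectors changes no values, so let \(u_0=0\) and \(u_1=d\). Let \(G=\{\theta\in\Theta:d\cdot\theta=0\}\). Every other face of codimension at most one contains a belief concentrated on one state, where all experiments are worthless. On the polytope of any such face, \(M\) is therefore zero.

Write \(p_x=\sigma(1\mid x)\). The linear span of \(G\) is \(d^\perp\). Hence \(\Delta(\sigma,\cdot)\) equals a constant \(m\geq0\) on \(G\) if and only if \(p_xd_x=m+\lambda d_x\) for some \(\lambda\) and all \(x\). The constraints \(0\leq p_x\leq1\) become
\[
  m/d_-\leq\lambda\leq1-m/d_+ .
\]
Let \(s=d\cdot\theta\). Following such an experiment gains \(m+\lambda s-s^+\leq m\). Reversing it gains \(-m+(1-\lambda)s-s^+\leq0\), and constant actions gain at most zero. So \(M(\sigma)=m\), and \(K_G\) is the triangle with extreme points
\[
  (\lambda,m)=(0,0),\qquad(1,0),\qquad
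  \Bigl(\frac{d_+}{d_++d_-},\ \frac{d_+d_-}{d_++d_-}\Bigr).
\]
Thus \(k=1\). The third point is the stated experiment and is the only informative item in \(\mathcal C\). Its price follows from \eqref{eq:tariff}.

For this point, \(\varphi_G(z)=[m+\lambda s-s^+]^+\) with \(s=d\cdot z\). Its integral over \(s\) is \(m^2/[2\lambda(1-\lambda)]=d_+d_-/2\). Let \(\tilde d\) be the projection of \(d\) onto \(\{\sum_xz_x=0\}\). Then \(ds=|\tilde d|\,dz\) and \(\psi(0)=\int_Gf/|\tilde d|\). Hence \(\Lambda=d_+d_-\psi(0)/2\), and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:all}}]
For each \(k\), we give reference payoffs such that all payoffs that satisfy Assumption~\ref{ass:nd} and lie entrywise within a small \(\xi\) of them have index \(k\). No action is optimal in every state near these reference payoffs. By the discussion following Assumption~\ref{ass:nd}, the payoffs in question therefore include a nonempty open set. Implied constants below depend only on \(n\) and \(k\).

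\emph{The case \(k\geq1\).} Let \(m=k+1\), and partition the states into nonempty classes \(\X_1,\dots,\X_m\). There are \(m\) actions, with reference payoffs \(u_a(x)=-\ind\{x\in\X_a\}\).

Choose one state \(x_a\) from each class. At the reference payoffs, the linear system that makes all actions tie at a belief on these states is nonsingular, and its solution is uniform. After perturbation, its solution is a belief \(w\) within \(O(\xi)\) of uniform. In particular, \(G_\A\) is a face, of codimension \(k\).

The coefficients \(w_x(u_a(x)-u_b(x))\) in \eqref{eq:pair} sum to zero, so \(\sigma(s\mid x)\) can be replaced there by \(e_s(x)\). This gives
\[
  V(E,w)\geq\TV(x_a,x_b)/m-O(\xi)D(E).
\]
By the triangle inequality, some two states in different classes have distance at least \(D(E)/(2n)\). Including them among the chosen states shows that \(M(E)\geq D(E)/(4nm)\) for small \(\xi\).

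At a vertex, the size of the support equals the number of optimal actions. The support of a vertex \(w'\notin G_\A\) therefore misses some class, and \(v(w')\leq2\xi\). By Lemma~\ref{lem:strength}, \(V(E,w')\leq2\xi D(E)<M(E)\) for every informative \(E\). The peak set of every informative experiment thus lies in \(G_\A\), and the index is at least \(k\).

For the reverse inequality, let \(\hat u(x)\) be the average of \(u_a(x)\) over actions, and set
\[
  \sigma(a\mid x)=\frac1m+\frac1{2m}\cdot
  \frac{u_a(x)-\hat u(x)}{\sum_b(u_b(x)-\hat u(x))^2}.
\]
Then \(q_x(\sigma)=\hat u(x)+1/(2m)\). At the reference payoffs, \(\sigma(a\mid x)\) is \(1/(2m)\) on \(\X_a\) and exceeds \(1/m\) elsewhere. On \(G_\A\), each class has probability \(1/m+O(\xi)\). For small \(\xi\), therefore, \(\sigma\) is a valid experiment and is obedient throughout \(G_\A\). Its value is \(1/(2m)\) there and at most \(2\xi\) at every other vertex. Hence \(G_\A\subseteq P(\sigma)\).

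\emph{The case \(k=0\).} Take two classes and two actions as above, and add an action \(0\) with reference payoff \(-1/4\) in every state. Let \(\sigma\) recommend only actions \(1\) and \(2\), with probabilities chosen so that \(q_x(\sigma)=u_0(x)+1/5\). It recommends the failing action with probability \(1/20+O(\xi)\).

The cell \(C_0\) is nonempty, and on it each class has probability at least \(1/4-O(\xi)\). The posterior probability that a recommended action fails is thus at most \(3/22+O(\xi)\), which is bounded away from \(1/4\). So \(\sigma\) is obedient and is worth \(1/5\) throughout \(C_0\). Actions \(1\) and \(2\) are never both optimal. Every vertex outside \(C_0\) is therefore concentrated on one state and assigns value zero to \(\sigma\). Hence \(C_0\subseteq P(\sigma)\).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:degenerate}}]
Let \(z_i=\E_\theta[x_i]\). The map \(\theta\mapsto z\) is a linear map of \(\Theta\) onto \([-1,1]^4\). So \(z\) has a bounded density that is bounded away from zero on compact subsets of the open cube. We have
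\[
  \bar u(\theta)=\max\{6|z_0|,\ 4|z_0|+z_1,\ -z_1,\ |z_2|,\ |z_3|\}\geq\max_i|z_i|
\]
and \(v=6-\bar u\). The first part of Lemma~\ref{lem:strength} gives \(V(E,\theta)\leq D(E)(6-\bar u(\theta))\). At \(z=0\), using only the actions \(\pm6x_0\) gains \(6D(E)\) for every garbling of \(x_0\). Hence \(M(E)=6D(E)\), every informative experiment has peak set \(\{z=0\}\), and \(k=4\).

Under \eqref{eq:tariff}, a buyer of an informative experiment must have \(\bar u(\theta)\leq24\eps\). This event has probability \(O(\eps^4)\), so profit is at most \(\eps\Vbar=O(\eps^5)\).

Now let \(E\) have two signals with \(\sigma(\pm\mid x)=(1\pm\alpha x_0)/2\), where \(0<\alpha<1/8\). Taking \(a\) after \(+\) and \(b\) after \(-\) gains
\[
  \tfrac12(u_a+u_b)\cdot\theta-\bar u(\theta)
  +\tfrac\alpha2\,\E_\theta\bigl[x_0(u_a(x)-u_b(x))\bigr].
\]
Let \(\kappa\) be the coefficient of \(x_0\) in \(u_a-u_b\). If \(\kappa\leq6\), the expectation is at most \(8\), and the gain is at most \(4\alpha\). If \(\kappa=8\), the gain is \(4\alpha+z_1-\bar u(\theta)\leq4\alpha\). If \(\kappa\in\{10,12\}\), the first term is \(\pm z_0+z_1/2\) or zero, hence at most \(\bar u(\theta)/2\), and the expectation is at most \(12\). Thus
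\[
  4\alpha+z_1-\bar u(\theta)\leq V(E,\theta)\leq\max\{4\alpha,\ 6\alpha-\bar u(\theta)/2\}.
\]

Offer only \(E\), at the price \(4\alpha-2\alpha\eps\). Each purchaser with \(\bar u(\theta)\geq4\alpha\) has value at most \(4\alpha\) and yields a profit of at least \(2\alpha\eps\). The types with
\[
  |z_0|<\alpha\eps/2,\qquad \tfrac12\leq z_1\leq\tfrac34,\qquad |z_2|,|z_3|\leq\tfrac12
\]
have \(\bar u(\theta)=4|z_0|+z_1\), so they are such purchasers. They have probability at least \(c\alpha\eps\). The types with \(\bar u(\theta)<4\alpha\) have probability \(O(\alpha^4)\), and each causes a loss of at most \(6\alpha\). Profit is therefore at least \(c\alpha^2\eps^2-C\alpha^5\). Taking \(\alpha\) to be a small multiple of \(\eps^{2/3}\) proves the claim.
\end{proof}

\end{document}
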